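# Tight suboptimality bounds for seminorm and hyperplane approximations in risk-averse linear-quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sopasakis and Vlahakis recently proposed controllers for nested risk-averse linear-quadratic problems that correct the Riccati feedback using a sum of seminorms, optionally refined by supporting hyperplanes. We determine how far their suboptimality guarantee can be improved. For law-invariant coherent risk measures and symmetric disturbances, the loss over $N$ stages is at most $(1+o(1))\sqrt{N/2}$ times the optimal cost from the origin, uniformly in the initial state and the dimension. When the dimension and the risk level may vary, this is sharp, including the constant, for every prescribed number of hyperplanes. On the extremal instances, the uncorrected Riccati feedback is asymptotically optimal from the origin. With Gaussian disturbances, average or entropic value-at-risk at any fixed positive level, and growing dimension, the seminorm controller can still be worse than the Riccati feedback by a factor of order $\sqrt N$. So can its limit with infinitely many hyperplanes. One additional quadratic constraint in the online problem reduces the worst-case factor to $O(\log^2N)$.

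## I. Introduction

**Motivation and problem statement.** Under nested coherent risk, the value functions of a linear-quadratic (LQ) problem are generally not quadratic. Sopasakis and Vlahakis [1] showed that they differ from the Riccati quadratic by a convex, even, Lipschitz function. They approximated this residual by a sum of seminorms, refined the approximation with supporting hyperplanes, and proved that the resulting controllers have a loss that is bounded uniformly in the initial state. They also proposed recursive cuts and left their guarantees open.

The bound in [1] is a double sum, over stages, of terms involving Lipschitz constants. It does not say how the loss compares with the optimal cost, whether hyperplanes improve the worst case, or whether the corrected controller is safer than the risk-neutral regulator (LQR). This paper answers these questions.

Our examples exploit one feature of the approximation. The seminorm prices the state as if all future disturbances were going to align with it. An adversary may be able to mount this attack only once, yet threaten it at every stage in a new direction. The controller pays to avert each threat.

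**Related work.** Dynamic programming for nested risk was developed in [2]. The guarantee in [1] converts a uniform value-function error into a policy loss, following the classical argument for greedy policies [3], [4]. That argument is tight for general approximations, but this does not settle the performance of a particular one. Chapman and Lessard [5] give an upper bound for a different, non-nested CVaR-LQ problem. Couthures, Bianchin and Hendrickx [6] compute dimension-free worst cases for deterministic LQR. We know of no earlier lower bound for the controllers of [1].

We borrow three ideas: the bisection behind the Rademacher–Menshov inequality [7], the observation that a cut is useful only near one direction, familiar from lower bounds for Kelley's method [8, Sec. 3.3], and the basic estimate for the proximal point method [9].

**Contributions.** Under the assumptions of [1], we prove the following.

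1. The controllers of [1], also when augmented with valid recursive cuts, lose at most $(1+o(1))\sqrt{N/2}\,V_N^\star(0)$ (Theorem 1). Constraining the correction reduces this to $O(\log^2N)\,V_N^\star(0)$ (Corollary 4).
2. For every cut budget there is a single-input instance on which the first bound is asymptotically attained, wherever the cuts are placed (Theorem 5). Its dimension is $O(N^2)$, and its risk level depends on $N$ and on the budget.
3. For Gaussian disturbances and a fixed risk measure that assigns positive risk to a standard normal variable, the cost from the origin can exceed that of LQR by a factor $\Omega(\sqrt N)$. This holds for the seminorm controller and for its exact stagewise refinement. A factor $\Omega(N^{1/3})$ can be forced on all stagewise refinements at once (Theorem 8). Here too the dimension grows with $N$.

### A. Notation

We write $\|x\|_P^2=x^\top Px$ and $(t)_+=\max\{t,0\}$, and $e_i$ denotes a coordinate vector. The oscillation of a function is its supremum minus its infimum. *Stage $j$* is the step after which $j$ steps remain, that is, time $k=N-1-j$.

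## II. Problem statement

### A. Risk-averse optimal control

Consider the system $x_{k+1}=Ax_k+Bu_k+w_k$ with total cost
$$C=\sum_{k=0}^{N-1}\ell(x_k,u_k)+\|x_N\|_{P_f}^2,\qquad \ell(x,u)=\|x\|_Q^2+\|u\|_R^2,$$
where $Q,P_f\succeq0$ and $R\succ0$. We adopt the standing assumption of [1].

**Assumption 1.** The risk measure $\rho$ is coherent, proper, law-invariant and lower semicontinuous. The $w_k$ are iid, symmetric and absolutely continuous, and $\rho(\|w_k\|^2)<\infty$.

The nested risk is $\mathcal R=\rho_{w_0}\circ\cdots\circ\rho_{w_{N-1}}$. Like $\rho$, it is monotone, sublinear and translation equivariant, and it dominates the expectation. A policy has cost $J(x)=\mathcal R(C)$ from $x_0=x$, and $V_j^\star$ is the optimal cost for horizon $j$.

The Riccati recursion starts from $P_0=P_f$ and reads
$$\bar R_j=R+B^\top P_jB,\quad K_{j+1}=-\bar R_j^{-1}B^\top P_jA,\quad \bar A_{j+1}=A+BK_{j+1},\quad P_{j+1}=Q+A^\top P_j\bar A_{j+1}.$$
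At stage $j$ we call $v=u-K_{j+1}x$ the *correction* and put $m=Ax+Bu$. By [1, Thm. 3 and Lem. 4], $V_j^\star(x)=\|x\|_{P_j}^2+r_j(x)$, where $r_0=0$,
$$r_{j+1}(x)=\min_v\{\|v\|_{\bar R_j}^2+\psi_j(\bar A_{j+1}x+Bv)\},\qquad \psi_j(m)=\rho\big[2m^\top P_jw+\|w\|_{P_j}^2+r_j(m+w)\big],$$
and $r_j,\psi_j$ are convex, even and Lipschitz.

LQR is the policy $v=0$. We denote its cost by $J^{\rm LQ}$ and set
$$c_j=V_j^\star(0),\qquad L_N=J^{\rm LQ}(0),\qquad q_j=\rho(\|w\|_{P_j}^2).$$

### B. Approximate controllers

Following [1], define
$$\tilde\eta_j(m)=2\rho(m^\top P_jw),\qquad \eta_j(m)=\rho(2m^\top P_jw+\|w\|_{P_j}^2),$$
so that $\tilde\eta_j\le\eta_j\le\tilde\eta_j+q_j$. Define also the seminorms
$$s_0=0,\qquad \sigma_j=s_j+\tilde\eta_j,\qquad s_{j+1}=\sigma_j\circ\bar A_{j+1}.$$
The sum-of-seminorms approximation is $\widehat V_j(x)=\|x\|_{P_j}^2+s_j(x)$.

We treat all refinements together. Let $h_j$ be convex with $\tilde\eta_j\le h_j\le\eta_j$. Let $p_j$ be a maximum of finitely many affine minorants of $\psi_j$, with $p_j=-\infty$ if there are none. Set
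$$f_0=0,\qquad g_j=\max\{f_j+h_j,\;p_j\},\qquad f_{j+1}=g_j\circ\bar A_{j+1}.$$
The associated *approximate controller* applies at stage $j$ the correction
$$v=\operatorname*{argmin}_{v}\ \{\|v\|_{\bar R_j}^2+g_j(\bar A_{j+1}x+Bv)\}.\tag{1}$$
Equivalently, $u$ minimizes $\|u\|_R^2+\|m\|_{P_j}^2+g_j(m)$.

The controller is *stagewise* if every $p_j=-\infty$. The *seminorm controller* is the stagewise controller with $h_j=\tilde\eta_j$. The hyperplane and conic controllers of [1] are also stagewise, and $h_j=\eta_j$ is their limit with infinitely many hyperplanes. The terms $p_j$ are our formalization of the recursive cuts proposed in [1].

A controller has *budget $M$* if each $h_j$ is the maximum of $\tilde\eta_j$ and at most $M$ affine functions, and each $p_j$ has at most $M$ affine pieces.

## III. A scale-free suboptimality bound

Let $\beta_N=1+\frac12\lceil\log_2N\rceil$.

**Theorem 1 (Upper bound).** Under Assumption 1, every approximate controller satisfies $J(x)-V_N^\star(x)\le\gamma_Nc_N$ for all $x$, where
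$$\gamma_N=\min\Big\{2+\sqrt{2N},\ \tfrac12\Big(\sqrt{2+\sqrt{2N}}+\beta_N\Big)^2\Big\}=\sqrt{N/2}+O(N^{1/4}\log N).$$

Since $c_N\le V_N^\star(x)$, the approximation ratio is at most $1+\gamma_N$ at every state.

To prove the theorem, regard $C$ as a positive semidefinite quadratic form $C(x,v,w)$ in the initial state, the corrections and the disturbances. Completing squares gives
$$C(x,v,w)=\|x\|_{P_N}^2+U+\sum_k\big(2m_k^\top P_jw_k+\|w_k\|_{P_j}^2\big),\qquad U=\sum_k\|v_k\|_{\bar R_j}^2,\tag{2}$$
with $j=N-1-k$. Separating the part of $m_k$ that depends on $x$, we obtain
$$C(x,v,w)=\|x\|_{P_N}^2+\Lambda_x(w)+C(0,v,w),\qquad \Lambda_x(w)=2\sum_k(\bar A_{j+1}\cdots\bar A_Nx)^\top P_jw_k.\tag{3}$$
Each term of $\Lambda_x$ involves one disturbance, so $\mathcal R(\Lambda_x)=s_N(x)$. Since $C(0,v,0)=U$, we also have
$$C(0,v,w)\le(1+t)U+(1+1/t)\,C(0,0,w)\qquad(t>0).\tag{4}$$

Call $v$ *admissible* if each $v_k$ is a bounded, uniformly continuous function of $w_0,\dots,w_{k-1}$. All conditional risks of $C$ are then finite and continuous. The optimal and approximate controllers generate admissible corrections, because they minimize a positive definite quadratic plus a convex Lipschitz function of $m$. By backward induction, $V_N^\star(x)$ is the minimum of $\mathcal R[C(x,v,w)]$ over admissible $v$.

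We need two lemmas, which are proved in the Appendix.

**Lemma 2 (Residual estimates).**

1. $s_j\le r_j\le s_j+c_j$.
2. $s_j(x)\le t\|x\|_{P_j}^2+c_j/t$ for all $t>0$.
3. If $f$ is convex, $s$ is a seminorm and $f-s$ is bounded above, then $f(x+y)\le f(x)+s(y)$.
4. $r_j\ge c_j$, $\;c_{j+1}\ge c_j+q_j$ and $\psi_j\le\sigma_j+c_{j+1}$.

**Lemma 3 (Cost of LQR).** $J^{\rm LQ}\le\widehat V_N+L_N$ and $L_N\le\beta_N^2c_N$.

*Proof of Theorem 1.* By Lemma 2(4) and induction, $g_j\le\sigma_j+c_{j+1}$ and $f_j\le s_j+c_j$. Hence $f_j(m+w)\le f_j(m)+s_j(w)$ by Lemma 2(3). Applying $\rho$ to Lemma 2(2) and optimizing over $t$ gives $\rho(s_j(w))\le2\sqrt{c_jq_j}$.

The objective in (1) is strongly convex. Comparing its minimizer with $0$ yields
$$2\|v\|_{\bar R_j}^2+g_j(m)\le f_{j+1}(x).$$
With $W_j=\|\cdot\|_{P_j}^2+f_j$, it follows that
$$\begin{aligned}
\ell(x,u)+\|v\|_{\bar R_j}^2+\rho[W_j(m+w)]
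&\le\|x\|_{P_{j+1}}^2+2\|v\|_{\bar R_j}^2+f_j(m)+\tilde\eta_j(m)+q_j+\rho(s_j(w))\\
&\le W_{j+1}(x)+q_j+2\sqrt{c_jq_j}.
\end{aligned}$$
By Lemma 2(4),
$$\sum_{j<N}q_j\le c_N,\qquad \sum_{j<N}c_jq_j\le\sum_{j<N}c_j(c_{j+1}-c_j)\le\tfrac12c_N^2.$$
Iterate the one-step inequality, then use Cauchy–Schwarz and $W_N\le\widehat V_N+c_N$. This gives
$$\mathcal R(C+U)\le\widehat V_N(x)+\Gamma,\qquad \Gamma=(2+\sqrt{2N})\,c_N.\tag{5}$$
Since $U\ge0$ and $\widehat V_N\le V_N^\star$, the first bound in $\gamma_N$ follows.

For the second, (3) and (4) give
$$\mathcal R\big(C-(1+t)U\big)\le\widehat V_N(x)+(1+1/t)L_N.\tag{6}$$
Now $(2+t)C=(1+t)(C+U)+(C-(1+t)U)$. By sublinearity, (5) and (6),
$$J(x)-\widehat V_N(x)\le\tfrac12(1+t)(\Gamma+L_N/t).$$
The infimum over $t>0$ is $\frac12(\sqrt\Gamma+\sqrt{L_N})^2$, and Lemma 3 completes the proof. ∎

Lemma 2(1) shows that $\|\widehat V_j-V_j^\star\|_\infty=c_j$ exactly. For the seminorm controller, the bound of [1, Prop. 5] is therefore at least $2\sum_{j<N}c_j$, even with the best constants. This is of order $Nc_N$ when $c_j$ grows linearly.

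The proof also shows that the factor $\sqrt N$ can only come from the correction energy $U$. This suggests a safeguard.

**Corollary 4 (Constrained corrections).** If the constraint $\|v\|_{\bar R_j}^2\le q_j$ is added to (1), then $J(x)-V_N^\star(x)\le(1+\beta_N)^2c_N$ for all $x$.

*Proof.* Now $U\le\sum_jq_j\le c_N$ on every path. Apply (6) with $t=\beta_N$, and Lemma 3. ∎

The added constraint is second-order conic, so it preserves the conic formulations in [1].

## IV. Sharpness of the bound

Define
$$S_N=\sum_{j=1}^{N-1}\Big(1+\sqrt{1+1/j}\Big)^{-1/2}=\frac N{\sqrt2}-O(\log N),\qquad \bar L_N=\sqrt N+2N^{1/4}+2.$$

**Theorem 5 (Lower bound).** Let $N\ge2$ and $M\ge0$. Let $\rho$ be $\mathrm{AV@R}_\alpha$ or $\mathrm{EV@R}_\alpha$ with $1-\alpha=1/(4N(NM+1))$. There is a single-input instance satisfying Assumption 1, with $(N+1)(N+2)$ states and bounded disturbances, such that $c_N\le L_N\le\bar L_N$ and:

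1. the seminorm controller has $J(0)\ge S_N$;
2. every controller with budget $M$ has $J(x)-J^{\rm LQ}(x)\ge S_N-\bar L_N$ for some $x$.

Together with Theorem 1, this gives, uniformly in $M$,
$$\sup_{\text{instances with }c_N>0}\ \ \inf_{\text{budget }M}\ \ \sup_x\ \frac{J(x)-V_N^\star(x)}{V_N^\star(0)}=\sqrt{\frac N2}+O(N^{1/4}\log N).\tag{7}$$
Theorem 1 and item 1 also give $c_N\ge S_N/(1+\gamma_N)=(1-o(1))\bar L_N$. Thus LQR is asymptotically optimal from the origin on these instances. The state in item 2 may be far from the origin; Section V treats refined controllers started at the origin.

### A. Accumulator problems

An *accumulator problem* has dynamics $y^+=y+B_ju+\omega_j$ at stage $j$, with independent symmetric $\omega_j$. Its cost is the sum of the $\|u\|^2$ plus the squared norm of the final state. For such a problem,
$$P_j=\Big(I+\sum_{i<j}B_iB_i^\top\Big)^{-1},\qquad P_j\bar A_{j+1}=P_{j+1},\qquad \sigma_j(m)=2\sum_{i\le j}\rho(\omega_i^\top P_jm).\tag{8}$$

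It is realized by the time-invariant system with state $x=(x^N,\dots,x^0)$ and dynamics
$$(x^j)^+=x^{j+1}+B_ju+w^j\quad(j<N),\qquad (x^N)^+=w^N.\tag{9}$$
Here the blocks $w^j\sim\omega_j$ are independent, $w^N=0$, $Q=0$, $R=I$, and the terminal cost is $\|x^0\|^2$.

At stage $j$ only the block $y=x^{j+1}$ affects the cost, and $\tilde\eta_j,\eta_j,\psi_j$ depend only on $m^j$. The same holds for $h_j$ and $p_j$, because a convex function that is bounded above on a line is constant on it. The two problems therefore have the same approximate controllers and the same costs.

We first use singular disturbances, for which the definitions still make sense. Absolute continuity is then restored by the following lemma, proved in the Appendix. In (9) we perturb the blocks independently.

**Lemma 6 (Smoothing).** Replace $w$ by $w+\tau\zeta$, where $\zeta$ is independent of $w$, symmetric and absolutely continuous, and $\rho(\|w\|^2),\rho(\|\zeta\|^2)<\infty$. As $\tau\to0$, the functions $\tilde\eta_j,\eta_j,\sigma_j$ and $J^{\rm LQ}$ converge locally uniformly to their unperturbed versions.

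If the $g_j$ of a family of approximate controllers converge locally uniformly, then so do the feedback laws, and $\liminf\mathbb E[C^\tau]\ge\mathbb E[C^0]$. If moreover $w$ and $\zeta$ are bounded, then trajectories from a fixed state converge uniformly over the disturbance realizations, and $J^\tau\to J^0$ pointwise.

### B. The extremal example

Put
$$D_j=j^{1/4},\qquad \delta_j=D_{j+1}-D_j,\qquad a_j=(D_{j+1}^2-D_j^2)^{1/2}\le1.$$
Take $y\in\mathbb R^N$ with basis $e_0,\dots,e_{N-1}$. Let $\omega_j$ be uniform on
$$\{\pm a_je_j\}\cup\{\pm\delta_je_i:\ i>j\}.$$
We call the disturbances in the first set *fresh* and the others *aligned*. Let $B_{N-1}=0$ and
$$B_{j-1}=b_je_j,\qquad b_j^2=a_j/D_j\qquad(1\le j\le N-1).$$
Every atom has probability at least $1/(2N)\ge1-\alpha$. Hence both risk measures equal the maximum over the atoms, and $\mathcal R$ is the maximum over paths.

*Cost of the seminorm controller.* Start at $y=0$ and follow the path $\omega_j=a_je_j$. Suppose the state entering stage $j-1$ is $a_je_j$, as it is for $j=N-1$. Then $m=te_j$ with $t=a_j+b_ju$. By (8), $P_{j-1}e_j=e_j$ and $\sigma_{j-1}(te_j)=2D_j|t|$. The controller thus minimizes
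$$(t-a_j)^2/b_j^2+t^2+2D_j|t|.$$
Since $a_j/b_j^2=D_j$, the minimizer is $t=0$. The controller pays $u^2=a_jD_j$, and the next state is $a_{j-1}e_{j-1}$. By induction,
$$J(0)\ge\sum_{j=1}^{N-1}a_jD_j=S_N.\tag{10}$$

*Cost of LQR.* Fix any path from $y=0$. Let $I$ be the set of stages with aligned disturbances, and let $\Delta=\sum_{j\in I}\delta_j\le N^{1/4}$. Then
$$\Delta^2\le\sum_{j\in I}\delta_j(\delta_j+2D_j)=\sum_{j\in I}a_j^2.$$
Coordinate $j$ receives aligned disturbances only after its single input has acted. For $j\notin I$, LQR reduces the fresh value $\pm a_j$ to some $t_j$, using an input with $u^2+t_j^2\le a_j^2$. For $j\in I$, that input is zero.

The final state is $y'+y''$, where $y'=\sum_{j\notin I}t_je_j$ and $\|y''\|_1\le\Delta$. As $\|y'\|_\infty\le1$,
$$C\le\sum_{j\notin I}a_j^2+2\Delta+\Delta^2\le\sqrt N+2N^{1/4}=\bar L_N-2.\tag{11}$$

### C. Making the cuts inactive

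*Proof of Theorem 5.* Let $\Theta\subset\mathbb R^2$ be a symmetric set of $2NM+2$ unit vectors. Append to the example an uncontrolled state $z\in\mathbb R^2$, with independent disturbances uniform on $\Theta/N$. Every joint atom has probability at least $1-\alpha$, so $\rho$ is still the maximum.

With $\nu(z)=\max_{\theta\in\Theta}\theta^\top z$, the seminorms $\tilde\eta_j$ and $\sigma_j$ acquire the additive terms $2\nu(z)/N$ and $2(j+1)\nu(z)/N$. The seminorm controller and LQR ignore $z$. From the state $(0,t\theta)$, with $t\ge0$ and $\theta\in\Theta$, each has its cost from Section IV-B plus $(t+1)^2$.

Let $r$ exceed by one the largest norm of the $y$-part of $m$ along the trajectories of the seminorm controller from $y=0$. This number does not depend on $z$. Define
$$X_\theta=\{(y,z):\ \|y\|\le r,\ \|z-t\theta\|\le2\}.$$
Each $\bar A_j$ is diagonal with entries in $(0,1]$ and fixes $z$, so it maps $X_\theta$ into itself.

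Let $\phi$ be any of the seminorms $\tilde\eta_j,\sigma_j$. For $m\in X_\theta$ and $m'\in X_{\theta'}$ with $\theta\ne\theta'$,
$$\phi(m)+\phi(m')-\phi(m+m')\ge\frac{2t}{N}\big(2-\|\theta+\theta'\|\big)-O(1)\qquad(t\to\infty).$$
Fix $t$ so large that, in all these cases,
$$\phi(m)+\phi(m')-\phi(m+m')>2\bar L_N.\tag{12}$$

Now apply Lemma 6 with bounded $\zeta$, and fix $\tau>0$ small. By (10), (11) and compactness, the perturbed instance has the following properties.

- Inequality (12) holds and $L_N\le\bar L_N$.
- The seminorm controller has $J(0)\ge S_N$, which is item 1.
- From each state $(0,t\theta)$, the seminorm controller has $J-J^{\rm LQ}\ge S_N-\bar L_N$, and all its points $m$ lie in the interior of $X_\theta$.

Consider any controller with budget $M$ for this instance. By Lemma 2(4), each of its cuts $\varphi$ satisfies $\varphi\le\phi+\bar L_N$, where $\phi=\tilde\eta_j$ for a cut in $h_j$ and $\phi=\sigma_j$ for a cut in $p_j$. If $\varphi\ge\phi$ at both $m$ and $m'$, then
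$$\phi(m)+\phi(m')\le2\varphi\big(\tfrac{m+m'}2\big)\le\phi(m+m')+2\bar L_N.$$
By (12), each cut therefore reaches its seminorm on at most one set $X_\theta$.

There are at most $2NM<|\Theta|$ cuts, so on some $X_\theta$ all of them are inactive. By invariance and induction, $g_j=\sigma_j$ on this set for all $j$. Along every trajectory from $(0,t\theta)$, the correction of the seminorm controller is then a local minimizer of (1), and hence the global one. The two controllers have the same trajectories from this state, which proves item 2. ∎

### D. Stationary problems

The loss is not merely an effect of the terminal cost.

**Corollary 7 (Long-run cost).** For every $n\ge2$ there is an instance satisfying Assumption 1, with $n(n+1)$ states, nilpotent $A$, $P_f$ solving the algebraic Riccati equation, and $\rho=\mathrm{AV@R}_\alpha$ with $1-\alpha=(2n)^{-n}$, on which the seminorm controller satisfies
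$$\liminf_{N\to\infty}\frac{J(0)}{L_N}\ge\frac{S_n-1}{\bar L_n}=(1-o(1))\sqrt{n/2}.$$

*Proof.* Use (9) for the example of Section IV-B with horizon $n$. Give each block its own input, and add $\|x^0\|^2$ to the stage cost. Then $P_f=\operatorname{diag}(P_n,\dots,P_0)$, with blocks from (8), solves the algebraic Riccati equation, and $\bar A^{n+1}=0$. Hence the seminorm controller is the same at all stages $j\ge n$, also after smoothing.

Before smoothing, $\rho$ is the maximum over a product set. At stages $j\ge n$, the controller therefore acts on each block separately, as in Section IV-B. Under the constant disturbance $w^\circ$ with blocks $a_je_j$, it reaches the state with blocks $x^j=a_je_j$, $x^n=0$ from any state within $n+1$ steps. The stage cost there is at least $S_n$.

Under LQR, the cost from the origin is a sum over at most $N+n$ copies of the example, some with disturbances replaced by zero. Each copy obeys (11).

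Smooth with bounded $\zeta$. Both closed loops are bounded uniformly in $N$ and $\tau\le1$, because $\bar A$ is nilpotent and the corrections are bounded. The LQR cost changes by $O(\tau N)$, so $L_N\le(N+n)\bar L_n$ for small $\tau$.

If all disturbances are $w^\circ+\tau\zeta$, apply Lemma 6 to windows of $n+1$ steps. For small $\tau$, independent of $N$, all but $2n+1$ stage costs of the seminorm controller are at least $S_n-1$. The atom $w^\circ$ has probability at least $1-\alpha$, so $J(0)\ge(N-2n-1)(S_n-1)$. ∎

## V. Gaussian disturbances and arbitrary refinements

Theorem 5 uses a risk level close to one. We now fix the risk measure, use Gaussian disturbances, start at the origin, and allow infinitely many hyperplanes. The lower bounds hold even for the nominal expected cost $\mathbb E[C]\le J(0)$.

**Theorem 8 (Loss from the origin).** Fix $\rho$ as in Assumption 1, with $\kappa=\rho(\xi)>0$ and $\mu=\rho(\xi^2)<\infty$ for $\xi\sim\mathcal N(0,1)$. There is $c>0$, depending only on $\kappa$ and $\mu$, such that the following hold for all large $N$, with $x_0=0$.

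1. There is an instance with nondegenerate Gaussian disturbances on which the stagewise controllers with $h_j=\tilde\eta_j$ and with $h_j=\eta_j$ both have $\mathbb E[C]\ge c\sqrt N\,L_N>0$.
2. There is such an instance on which every stagewise controller has $\mathbb E[C]\ge cN^{1/3}L_N>0$.

If the risk level may vary, the following holds for a universal $c>0$ and all large $N$.

3. There is an instance satisfying Assumption 1, with bounded disturbances and $\rho=\mathrm{AV@R}_{\alpha(N)}$, on which every stagewise controller has $\mathbb E[C]\ge c\sqrt N\,L_N>0$ from $x_0=0$.

Items 1 and 2 cover $\mathrm{AV@R}_\alpha$ and $\mathrm{EV@R}_\alpha$ for every fixed $\alpha\in(0,1)$.

*Proof.* (*Construction*) Let $G\ge2$, $H=34G$ and $n=GH$. We define an accumulator problem on $\mathbb R^n$, whose coordinates form $G$ groups of size $H$. It has one round per group, followed by $T$ final stages, with $N=G(2H+1)+T$.

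Number the steps of a round $k=0,\dots,2H$ chronologically, and let $e_1,\dots,e_H$ span its group. Put $\lambda_k=\frac12+\frac k{4H}$, and let $\Pi_k$ project onto the span of $e_1,\dots,e_{\min(k,H)}$.

- The input matrix is $0$ at step $0$, and $(\lambda_{k-1}^{-1}-\lambda_k^{-1})^{1/2}\,\Pi_k$ at step $k\ge1$.
- The disturbance is $\lambda_k^{-1}\xi_{k+1}e_{k+1}$ for $k<H$, and zero for $k\ge H$. All the $\xi$'s are independent standard normals.

The final stages have no input and have disturbances $\omega\sim\mathcal N(0,\varsigma^2I_n)$, where $\varsigma=2H/(\kappa T)$. Thus $\sum_{i<T}\tilde\eta_i(z)=4H\|z\|$, and $q:=\rho(\|\omega\|^2)\le\mu n\varsigma^2$. Note that $\mu\ge1$.

For item 1 we require $T\ge3\mu H^2/\kappa^2$, and for item 2 we require $T\ge3\mu H^3/\kappa^2$.

For item 3, let the $\xi$'s be random signs, so that $\mu=1$. Let $\omega=\varsigma\theta$ with $\theta$ uniform on the unit sphere. Choose $\alpha$ so that $\kappa:=\rho(\theta_1)\ge\frac12$, keep the formula for $\varsigma$, and require $T\ge H^2$. Now $q=\varsigma^2$.

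In each case take the largest $G$ that the requirement allows. It is of order $\sqrt N$, $N^{1/3}$ and $\sqrt N$, respectively. In all three cases $Tq\le H^2$.

(*The model of the final stages*) We claim that the oscillations of $h_i-\tilde\eta_i$, $i<T$, sum to at most $4H$. In items 2 and 3 this follows from $Tq\le4H$. For $h_i=\tilde\eta_i$ it is trivial.

For $h_i=\eta_i$, each oscillation is at most $2\varsigma^2\rho(|\chi_n^2-n|)$. By [11, Lem. 1],
$$\Pr\big(|\chi_n^2-n|>2\sqrt{nt}+2t\big)\le2e^{-t}.$$
So $|\chi_n^2-n|$ is stochastically dominated by $\sqrt n\,\big(1+3\log2+\tfrac32(\xi_1^2+\xi_2^2)\big)$, and its risk is at most $7\mu\sqrt n$. The sum is then at most $14\mu T\varsigma^2\sqrt n\le\frac{56}3\sqrt n\le4H$, as claimed.

Consequently $\sum_{i<T}h_i=4H\Phi+\text{const}$, where $\Phi$ is convex and
$$\|z\|\le\Phi(z)\le\|z\|+1.\tag{13}$$

(*Cost of LQR*) In a final stage,
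$$\rho(\|y+\omega\|^2)\le\|y\|^2+2\kappa\varsigma\|y\|+q\le(1+1/T)\|y\|^2+4H^2/T+q.$$
The cost-to-go after the last round is therefore at most $\mathrm e\,(\|y\|^2+5H^2)$.

During the rounds, each disturbance enters a coordinate that is still zero. By (2), the input cost of LQR plus $\|y\|^2$ at the end of the rounds is at most $2\sum\xi^2$, a sum of $n$ terms. Hence
$$0<L_N\le \mathrm e\,(2\mu n+5H^2)\le17\mu H^2.\tag{14}$$

(*The controller as a proximal iteration*) Fix a round. At its step $k$, which is some stage $j$, write $P_jm=o+z_k$. Here $o$ lies in the earlier groups and is constant during the round, and $z_k$ lies in the range of $\Pi_k$.

By (8), $P_j$ is diagonal and equals $\lambda_k$ on the first $\min(k+1,H)$ coordinates of the group. Moreover,
$$z_0=0,\qquad z_k=z_{k-1}+\xi_ke_k+d_k,\qquad d_k=P_jB_jv,$$
where the term $\xi_ke_k$ is zero for $k>H$. The minimizer in (1) lies in the range of $\Pi_k$. For such $v$,
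$$\|v\|_{\bar R_j}^2=\frac{\|d_k\|^2}{\lambda_k-\lambda_{k-1}}=4H\|d_k\|^2.$$

We have $g_j(m)=\sum_{i\le j}h_i(\bar A_{i+1}\cdots\bar A_jm)$. For $i<T$ the argument of $h_i$ is $P_jm$, by (8). For $T\le i\le j$, the function $\eta_i$ depends at most on the coordinate disturbed at stage $i$, and hence so does $h_i$. That coordinate is outside the range of $\Pi_k$, and the closed-loop matrices are diagonal, so these terms do not depend on $v$. Thus $d_k$ minimizes
$$\|d\|^2+\Phi(o+z_{k-1}+\xi_ke_k+d)$$
over the range of $\Pi_k$.

Put $X_k=\|z_k\|^2$. Compare $d_k$ with the choice that makes $z_k=0$. Strong convexity and $z_{k-1}\perp\xi_ke_k$ give
$$X_k+\Phi(o+z_k)-\Phi(o)\le X_{k-1}+\xi_k^2.\tag{15}$$

(*The state stays small*) Call a round *good* if $\Phi(o)\le2$. This is determined by the earlier rounds. In a good round, (13) and (15) give
$$X_k+\sqrt{X_k}\le X_{k-1}+\xi_k^2+2.$$
Hence $X_k\le16+Y_k$ for $k\le H$, where $Y_0=0$ and $Y_k=(Y_{k-1}+\xi_k^2-2)_+$.

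Kingman's inequality [10] bounds the mean of such a reflected walk by $b/(2a)$ when the iid increments have mean $-a<0$ and variance $b$. Here $a=1$ and $b\le2$. So, conditionally on the past of a good round,
$$\mathbb E X_k\le17\qquad(k\le H).\tag{16}$$

For $k>H$, comparison with $d=0$ shows that $\Phi(o+z_k)$ is nonincreasing. Summing (15) over $H<k\le2H$ gives
$$\Phi(o+z_{2H})-\Phi(o)\le X_H/H.$$
The next round starts with $o+z_{2H}$ in place of $o$, and $\Phi(0)\le1$. If some round is not good, the sum of $X_H/H$ over the good rounds therefore exceeds $1$. By (16), this sum has mean at most $17G/H=\frac12$. So each round is good with probability at least $\frac12$.

(*Keeping it small is expensive*) We have
$$X_{k-1}+\xi_k^2=\|z_k-d_k\|^2\le\tfrac{35}{34}X_k+35\|d_k\|^2.$$
Sum over $k\le H$ in a good round and use (16). Conditionally on the past,
$$H\le17+\frac H2+35\,\mathbb E\sum_{k\le H}\|d_k\|^2.$$
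As $H\ge68$, the last expectation is at least $H/140$. The cross terms in (2) have mean zero, so
$$\mathbb E[C]\ge\mathbb E[U]\ge4H\cdot\frac G2\cdot\frac H{140}=\frac{GH^2}{70}.\tag{17}$$
With (14), this gives $\mathbb E[C]\ge G\,L_N/(1190\mu)$.

(*Smoothing*) Apply Lemma 6, with Gaussian $\zeta$ in items 1 and 2 and bounded $\zeta$ in item 3. We claim that, for all small $\tau$, every controller in question has $\mathbb E[C^\tau]\ge GH^2/140$. For item 1 this is immediate from the lemma.

For items 2 and 3, suppose the claim fails along a sequence $\tau\to0$, with functions $h_j^\tau$. These are convex and locally uniformly bounded, so a subsequence converges locally uniformly [12, Thm. 10.9]. The limits lie between the unperturbed $\tilde\eta_j$ and $\eta_j$, so they define a stagewise controller. Lemma 6 then contradicts (17). Since $L_N$ also converges, the theorem follows. ∎

## VI. Conclusions and future work

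The uniform loss of the seminorm and hyperplane controllers, measured in units of $V_N^\star(0)$, has worst case $(1+o(1))\sqrt{N/2}$. No prescribed budget of cuts improves this, even when valid recursive cuts are allowed. The order $\sqrt N$ persists for Gaussian disturbances at a fixed positive risk level, even with the exact stagewise functions $\eta_j$. The cause is excessive correction energy, and bounding that energy gives a polylogarithmic guarantee.

Two questions remain open. Our examples have growing dimension, and we have not determined the worst case in fixed dimension. For Gaussian disturbances and a fixed risk measure, the worst-case ratio of the best stagewise refinement is only located between the orders $N^{1/3}$ and $N^{1/2}$.

## Appendix

*Proof of Lemma 2.* Use (3) with horizon $j$, and let $v^\star$ be the admissible correction that is optimal from the origin.

(1) Since $C(0,v,w)\ge0$, every $v$ has $\mathcal R(C)\ge\|x\|_{P_j}^2+s_j(x)$. Taking $v=v^\star$ and using subadditivity gives the upper bound.

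(2) The inequality $C(-tx,v^\star,w)\ge0$ reads $t\Lambda_x\le t^2\|x\|_{P_j}^2+C(0,v^\star,w)$. Apply $\mathcal R$ and divide by $t$.

(3) For $t\ge1$, convexity gives
$$f(x+y)-f(x)\le\frac{f(x+ty)-f(x)}t\le s(y)+O(1/t).$$
Let $t\to\infty$.

(4) Convex even functions are minimized at zero. Thus $r_j\ge c_j$ and $c_{j+1}=\psi_j(0)\ge q_j+c_j$. By items 1 and 3, $r_j(m+w)\le r_j(w)+s_j(m)$. Subadditivity then gives $\psi_j(m)\le\tilde\eta_j(m)+s_j(m)+\psi_j(0)$. ∎

*Proof of Lemma 3.* The first assertion follows from (3) with $v=0$. We prove the second by induction on $\lceil\log_2N\rceil$, for all terminal weights at once. For $N=1$, $L_1=q_0=c_1$.

For $N\ge2$, write $N=N'+N''$ with $1\le N',N''\le2^{\lceil\log_2N\rceil-1}$, and put $\beta=\beta_N-\frac12$. Let $c',L'$ refer to the horizon-$N'$ problem with terminal weight $P_{N''}$. Its Riccati gains are those of the first $N'$ steps of the original problem. Let $c''=c_{N''}$ and $L''=L_{N''}$.

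Since $V_{N''}^\star\ge\|\cdot\|_{P_{N''}}^2+c''$, we have $c_N\ge c'+c''$. By the first assertion and Lemma 2(2), the LQR cost-to-go over the last $N''$ steps is at most
$$(1+1/\beta)\|x\|_{P_{N''}}^2+\beta c''+L''.$$
The induction hypothesis gives $L'\le\beta^2c'$ and $L''\le\beta^2c''$. Therefore
$$L_N\le(1+1/\beta)L'+\beta c''+L''\le(\beta^2+\beta)(c'+c'')\le\beta_N^2c_N.$$
This completes the induction. ∎

*Proof of Lemma 6.* The Riccati matrices do not depend on the disturbance law. By law invariance, all risks can be evaluated on the common variables $(w_k,\zeta_k)$. Monotonicity and subadditivity give $|\rho(X)-\rho(Y)|\le\rho(|X-Y|)$, and likewise for $\mathcal R$. This proves the first assertion.

The objectives in (1) are strongly convex with a common modulus, and they converge locally uniformly in $(x,v)$. Their minimizers therefore converge locally uniformly to the continuous limiting feedback.

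By induction over time, the trajectories converge for each realization of $(w,\zeta)$, uniformly over bounded sets of realizations and initial states. Fatou's lemma gives the assertion on expectations. For bounded disturbances the costs converge uniformly, and hence so do their nested risks. ∎
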